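# Unbounded Efficient Influence Curves in the Untruncated Bivariate and the Trivariate Censoring Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Laan's repaired NPMLE is pointwise efficient for bivariate right censored data truncated to a rectangle. He left open whether the efficient influence curves form a Donsker class, as his notion of supnorm efficiency requires. We show that for the untruncated data they generically do not. For a residual set of smooth, strictly positive lifetime and censoring densities, the efficient influence curve of almost every observation with an uncensored component is unbounded in $t$ on a bounded rectangle. Along a sequence of grids of width $h$ it grows faster than any prescribed $o(\log(1/h))$, and this is best possible. Hence no estimator has the efficient linear expansion uniformly in $t$.

Unboundedness also occurs for generic trivariate densities on a cube, under a censoring scheme with a constant probability $0<\delta\le 1/5000$ of complete observation. The truncated bivariate case is not decided here.

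## 1 Introduction.

Inequalities, minima and intervals in $\mathbb R^d$ are understood coordinate by coordinate, and $d$ is 2 or 3. We write $\|\cdot\|_P$ for the norm of $L^2(P)$. Suprema over $t$ are taken over rational $t$, so that no statement depends on a choice of versions. A set is *residual* if it contains a countable intersection of dense open sets.

The model is as follows. A lifetime vector $T\sim F$ and a censoring vector $C\sim G$ are independent and nonnegative, with $S(t)=\Pr(T>t)$ and $H(t)=\Pr(C>t)$. The data are $n$ independent copies of
$$Y=(\tilde T,D)=\Phi(T,C),\qquad \tilde T_j=T_j\wedge C_j,\quad D_j=1\{T_j\le C_j\}.$$
Their distribution is $P$ and their empirical distribution is $P_n$. The aim is to estimate $S$ on a rectangle $[0,\tau]$ with $H(\tau)>0$. For $d=2$ an observation confines $T$ to a *region*, which is a point, a half-line or a quadrant.

Let $\tilde I(t)$ be the efficient influence curve for $S(t)$. Van der Laan (1996) calls an estimator $S_n$ *supnorm efficient* if $\{\tilde I(t):t\in[0,\tau]\}$ is a Donsker class and
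$$\sup_{t\in[0,\tau]}|S_n(t)-S(t)-P_n\tilde I(t)|=o_P(n^{-1/2}).\tag{1}$$
He truncates the bivariate data to a rectangle on which $H$ is bounded away from zero, and widens the half-lines to strips of width $h$. For fixed $h$ his estimator is supnorm efficient for the reduced data. For $h\to0$ he obtains efficiency pointwise and in $L^2$, and leaves the Donsker property open. He also proposes to reach efficiency for the untruncated data by letting the rectangle grow.

We show that this programme cannot end in (1). For generic smooth positive densities, the untruncated influence curve $t_1\mapsto\tilde I(t_1,0)(Y)$ is unbounded near $\tilde T_1$, almost surely on $\{D_1=1\}$. The left side of (1) is then infinite, with probability tending to one, for every estimator with bounded paths. The parameter $S(t_1,0)$ is just a marginal survival function, whose Kaplan–Meier influence curve is bounded on compact intervals. The densities may coincide with any given smooth positive ones, independent exponentials for example, on an arbitrarily large square. In three dimensions we obtain unboundedness with $H$ equal to a small positive constant on the whole support.

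The heuristic is this. The efficient influence curve is, up to centering, the smallest function of $Y$ whose conditional mean given $T$ is $1\{T>t\}$. Consider a remote cell whose probability is tiny, and where the probability of a complete observation is much tinier still. The conditional mean cannot be corrected cheaply there. The cell therefore imposes an almost exact linear equation on the values taken on the half-lines and quadrants which meet it. We prove that such equations can describe any rational subspace containing the constants. The influence curve at ordinary observations then contains the projection on that subspace, and projections can have large partial sums.

Section 2 collects the properties of the influence curve that we need. Section 3 outlines the proof and section 4 gives the constructions. The theorems are in section 5. Four lemmas are proved in section 6, and section 7 discusses earlier work.

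## 2 The efficient influence curve for the original data.

The score operator for $F$ and its adjoint are
$$A\xi=E(\xi(T)\mid Y),\qquad A^\top\phi=E(\phi(Y)\mid T).$$
If $F$ has a density, then $A\xi$ is the average of $\xi$ over the region of $Y$, weighted by that density.

Call $\phi\in L^2(P)$ *unbiased for* $\kappa$ if $A^\top\phi=\kappa$. All such $\phi$ have the same projection on the closure of the range of $A$. We denote it by $\Lambda\kappa$. It is linear in $\kappa$, it is itself unbiased for $\kappa$, and $\Lambda1=1$.

If $H(t)>0$, then $1\{\tilde T>t\}/H(t)$ is unbiased for $1_{(t,\infty)}$. So $S(t)$ is pathwise differentiable, with efficient influence curve
$$\tilde I(t)=\Lambda1_{(t,\infty)}-S(t),\qquad \|\tilde I(t)\|_P^2\le1/H(t)\tag{2}$$
(van der Vaart, 1991). The scores for $F$ and $G$ are orthogonal, because $T$ and $C$ are independent given $Y$. Hence (2) applies whether or not $G$ is known. If $H$ is bounded away from zero $F$-a.e., then $\Lambda=A(A^\top A)^{-1}$, which is the formula used by van der Laan.

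We can locate $\Lambda\kappa$ without inverting an operator.

**Lemma 2.1** *If $\phi$ is unbiased for $\kappa$ and $\xi\in L^2(F)$, then*
$$\|\phi-\Lambda\kappa\|_P^2+\|A\xi-\Lambda\kappa\|_P^2=\|\phi-A\xi\|_P^2.$$

**Proof.** The function $A\xi-\Lambda\kappa$ lies in the closed range of $A$, and $\phi-\Lambda\kappa$ is orthogonal to that range. $\square$

**Lemma 2.2** (Stability). *Suppose that $F$ lives on $[0,\rho)^d$ and that $G([\rho,\infty)^d)>0$. Let $\kappa(x)$ be a bounded function of $x\wedge\rho$, and fix a finite version of $\Lambda\kappa$. If $(F_r,G_r)\to(F,G)$ in total variation, then the corresponding $P_r$ and $\Lambda_r$ satisfy*
$$P_r(|\Lambda_r\kappa-\Lambda\kappa|>1)\to0.$$

**Proof.** See section 6.1.

Let $\mathcal D$ be the set of strictly positive $C^\infty$ probability densities on $[0,\infty)^2$. The next lemma limits what an example can achieve.

**Lemma 2.3** (Logarithmic upper bound). *If $F$ and $G$ have densities in $\mathcal D$ and $m\tau_1\ge1$, then*
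$$\Big\|\max_{0\le j\le m\tau_1}|\tilde I(j/m,0)|\Big\|_P\le1+\frac{1+\log_2(m\tau_1)}{\sqrt{H(\tau_1,0)}}.$$

**Proof.** For an interval $B\subset[0,\tau_1]$, the function $D_11_B(\tilde T_1)/H(\tilde T_1,0)$ is unbiased for $1_B(T_1)$. So $\|\Lambda1_B\|_P^2\le\Pr(T_1\in B)/H(\tau_1,0)$. The maximum of $|\Lambda1_B|$ over a family of disjoint intervals therefore has norm at most $H(\tau_1,0)^{-1/2}$.

The interval $(0,j/m]$ is a disjoint union of intervals $(k2^i/m,(k+1)2^i/m]$, with at most one for each $0\le i\le\log_2(m\tau_1)$. Finally, $|\tilde I(j/m,0)|\le1+|\Lambda1_{(0,j/m]}|$. $\square$

## 3 Outline of the proof.

Give $\mathcal D$ the topology of locally uniform convergence of all derivatives. Inside the closed subset $\{f\ge0,\ \int f\le1\}$ of the Fréchet space $C^\infty$, it is the intersection of the open sets
$$\Big\{\min_{[0,k]^2}f>0,\ \int f>1-1/k\Big\}.$$
So $\mathcal D$ is completely metrizable and Baire's theorem applies. By Scheffé's lemma, convergence in $\mathcal D$ implies convergence in total variation.

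For a pair of densities $(f,g)\in\mathcal D^2$ put
$$M_m(Y)=\max\big\{|\tilde I(j/m,0)(Y)|:\ j=0,1,\dots,\ |j/m-\tilde T_1|\le m^{-1/2}\big\}.$$
The bivariate theorem will follow from Baire's theorem and the next lemma.

**Lemma 3.1** *Let $(f_0,g_0)\in\mathcal D^2$, $R_0<\infty$ and $\eta>0$. There is a $c>0$ such that, for arbitrarily large $m$, the inequality*
$$P(D_1=1,\ M_m<c\log m)<\eta$$
*holds throughout a neighbourhood of some pair in $\mathcal D^2$ which equals $(f_0,g_0)$ on $[0,R_0]^2$.*

Its proof has three steps.

**Projection.** We find a subspace of $\mathbb R^q$ whose projection matrix has partial row sums of order $\log q$.

**Encoding.** We describe copies of this subspace by cells, rows, columns and quadrants. These are placed outside a large square, on which $(f_0,g_0)$ is kept.

**Identification.** For the modified distributions we exhibit an unbiased $\phi$ and a score $A\xi$ which nearly agree. Lemma 2.1 then identifies the influence curve, and lemma 2.2 carries the conclusion over to smooth positive densities.

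The second step makes $H$ smaller as $q$ grows. In three dimensions we keep $H$ fixed, and the equations hold only approximately. There we use many layers of simple equations, arranged so that the partial sums grow faster than the solution is damped.

## 4 Proof of unboundedness.

### 4.1 A projection with large partial sums.

A subspace is *rational* if it is spanned by rational vectors. The vector of ones is $\mathbf 1$.

**Lemma 4.1** *For every large even $q$ there are a rational subspace $V_q\subset\mathbb R^q$ containing $\mathbf 1$, with orthogonal projection $\Pi$, and indicators $\kappa^1,\dots,\kappa^q$ of intervals in $\{1,\dots,q\}$, such that*
$$(\Pi\kappa^a)_a\ge\tfrac1{20}\log q$$
*for all but at most $2q/\log q$ indices $a$.*

**Proof.** See section 6.2.

### 4.2 Encoding a subspace.

A *diagram* consists of an integer $L$, finitely many *columns* $a$ and *rows* $b$ with classes $i(a),j(b)\in\{0,\dots,L\}$, and a set of pairs $(a,b)$ called *cells*. Some columns of class 0 are *inputs*. All other columns are *auxiliary*.

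A cell is *diagonal* if $i(a)=j(b)$. For $1\le l\le L$, the $l$-th *quadrant* is the set of cells with $j(b)<l\le i(a)$. The equations of the diagram are
$$u_a+v_b+\sum_{j(b)<l\le i(a)}\lambda_l=0\qquad\text{for every cell }(a,b).\tag{3}$$

**Lemma 4.2** (Encoding). *Let $\mathcal A$ be finite and let $V\subset\mathbb R^{\mathcal A}$ be a rational subspace containing $\mathbf 1$. There is a diagram with input columns $\mathcal A$ and the following properties.*

1. *Every row and column contains a diagonal cell. An input column contains exactly one cell.*
2. *A vector $(u_a)_{a\in\mathcal A}$ extends to a solution of (3) if and only if it lies in $V$.*
3. *For each $\zeta\perp V$ there are numbers $\nu(a,b)$ on the cells with sum $\zeta_a$ over each input column $a$, and with sum zero over each auxiliary column, each row and each quadrant.*

**Proof.** See section 6.3.

### 4.3 The modified distributions.

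Fix $(f_0,g_0)\in\mathcal D^2$, with distributions $F_0,G_0$, and an integer $R\ge3$. Put
$$Q=[0,R]^2,\quad\Delta=(1/R,R-1],\quad\sigma=\frac{1-F_0(Q)}{2|\Delta|},\quad\beta=\frac{1-G_0(Q)}2.$$

Let $q$ be a large multiple of $2R$ and let $m=q^4$. Cut $\Delta$ into *blocks* of length $q^{-3}$, and cut each block into $q$ intervals of length $1/m$. These intervals are the input columns. Let $V$ be the direct sum of one copy of $V_q$ for each block, and take the diagram of lemma 4.2.

Represent the auxiliary columns and the rows by disjoint unit intervals in $(R+1,\infty)$, interlaced with further unit intervals as follows.

- On the first axis, from left to right, come the auxiliary columns of class 0, an interval $\Gamma_1'$, the columns of class 1, an interval $\Gamma_2'$, and so on up to the columns of class $L$.
- On the second axis, from top to bottom, come the rows of class 0, an interval $\Gamma_1''$, the rows of class 1, an interval $\Gamma_2''$, and so on down to the rows of class $L$.
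- Above all rows we place one *label interval* for each input column, and one *spare interval*.

Let $Z=(\rho,\rho+1)$ lie beyond all these intervals, and put $\Gamma_l=\Gamma_l'\times\Gamma_l''$. Cells are now rectangles. The cells above and to the right of $\Gamma_l$ are exactly those of the $l$-th quadrant. Call a cell *light* if $j(b)<i(a)$, and *heavy* otherwise.

For small $\epsilon>0$, let $F^*$ and $G^*$ have densities $f_0$ and $g_0$ on $Q$. Outside $Q$ they have the following masses, each spread uniformly.

| | Rectangle | Mass |
|---|---|---|
| $F^*$ | each input column $\times$ its label interval | $\sigma/m$ |
| | each heavy cell | $\epsilon$ |
| | each light cell | $\epsilon^3$ |
| | $(R-1,R)\times$ spare interval | the remainder |
| $G^*$ | North $=(0,1/R)\times Z$ | $\beta$ |
| | each $\Gamma_l$ | $\epsilon^2$ |
| | $Z\times Z$ | $\epsilon^4$ |
| | East $=Z\times(R,R+1)$ | $\beta_\epsilon=\beta-L\epsilon^2-\epsilon^4$ |

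The remainder tends to $\sigma|\Delta|>0$ as $\epsilon\to0$. The pair $(F^*,G^*)$ satisfies the assumptions of lemma 2.2.

Through section 4.5, $P$, $A$ and $\Lambda$ refer to this pair unless we say otherwise. Constants $c_1,c_2,\dots$ do not depend on $q$ or $\epsilon$. Constants in $O(\cdot)$ may depend on $q$, but not on $\epsilon$.

**The problem on one vertical line.** For $x\in[1/R,R-1]$ and $0\le s\le R$ define
$$H_x(s)=\beta+G_0([x,R]\times[s,R]),\qquad S_x(s)=\sigma+\int_s^Rf_0(x,z)\,dz,$$
$$K_x(s)=-\int_0^s\frac{H_x'(z)}{H_x(z)^2S_x(z)}\,dz,\qquad N_x(s)=\frac1{H_x(s)}-K_x(s)S_x(s).$$
These functions do not depend on $q$ or $\epsilon$, and they are Lipschitz in $x$. Note that $H_x(s)=G^*(C_1\ge x,\,C_2\ge s)$. Differentiation in $s$ gives
$$N_x'=K_xf_0(x,\cdot),\qquad(H_xK_x)'=-H_x'N_x/S_x.\tag{4}$$
We have $K_x(s)>0$ for $s>0$. Since $N_x$ increases from $1/H_x(0)$, we also have $0<N_x\le1/\beta$.

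For an observation with $D_1=1$ and $\tilde T=(x,s)$, $x\in\Delta$, put
$$\psi(Y)=\begin{cases}-K_x(s)&\text{if }D_2=1\text{ and }s\le R,\\ (N_x/S_x)(s\wedge R)&\text{otherwise.}\end{cases}$$
Almost surely $\psi\ne0$ on these observations. Put $\psi=0$ on all others.

Let $x\in\Delta$. By (4), the event $\{C_1\ge x,\ C_2<s\wedge R\}$ contributes $(H_xK_x)(s\wedge R)$ to $E(\psi\mid T=(x,s))$. Adding the contribution of $\{C_1\ge x,\ C_2\ge s\wedge R\}$ gives
$$E(\psi\mid T=(x,s))=\sigma^{-1}1\{s>R\}.\tag{5}$$

### 4.4 Identification of the influence curve.

Fix a block $J$ with left endpoint $x_J$, and let $\kappa\in\{0,1\}^q$ and $w=\Pi\kappa$. Index both vectors by the columns of $J$, and extend them by zero to the other input columns. We also regard them as step functions of $T_1$ which vanish outside $J$. Then $w\in V$, $\kappa-w\perp V$ and $|w_a|\le\sqrt q$.

Put
$$\omega=\frac1{H_{x_J}(0)\,(N_{x_J}(R)+1/\beta)}\in[\beta/2,1].$$
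For $x=\tilde T_1\in J$ define
$$\phi_1(Y)=D_1\Big\{\frac{\kappa(x)}{H_x(0)}-\omega\sigma\,w(x)\,\psi(Y)\Big\},\tag{6}$$
and let $\phi_1=0$ for $\tilde T_1\notin J$.

**Lemma 4.3** *We have*
$$E\big[(\Lambda\kappa-\phi_1)^2\,1\{D_1=1,\tilde T_1\in\Delta\}\big]\le c_1q^{-5}+O(\epsilon).$$

**Proof.** *An unbiased function.* Extend $u_a=-\omega w_a$ to a solution of (3). Let $\phi_2$ be zero except for the values

- $\omega w_a/\beta$, if $C\in$ North and $T_2$ is in the label interval of $a$;
- $v_b/\beta$, if $C\in$ North and $T_2$ is in row $b$;
- $u_a/\beta_\epsilon$, if $C\in$ East and $T_1$ is in the auxiliary column $a$;
- $\lambda_l/\epsilon^2$, if $C\in\Gamma_l$ and $T>C$.

These events can be read from $Y$. In the first two, $D=(0,1)$ and $\tilde T_1<1/R$. In the third, $D=(1,0)$ and $\tilde T_2<R+1$. In the fourth, $D=(0,0)$ and $\tilde T\in\Gamma_l$. None of them meets $\{D_1=1,\tilde T_1\in\Delta\}$.

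By (5), $A^\top\phi_1=\kappa-\omega w\,1\{T_2>R\}$. On a label rectangle, $\phi_2$ contributes $\omega w_a$ and cancels the second term. On a cell, $A^\top(\phi_1+\phi_2)-\kappa$ is the left side of (3). On $Q$ and on the spare rectangle, $A^\top\phi_1=\kappa$ and $A^\top\phi_2=0$. Hence $\phi=\phi_1+\phi_2$ is unbiased for $\kappa$.

*A score.* Let $\nu$ be given by lemma 4.2 for
$$\zeta_a=\frac{\sigma(\kappa_a-w_a)}{mH_{x_J}(0)}.$$
Define $\xi$ to be

- $\kappa(x)/H_x(0)+\omega\sigma w(x)K_x(s)$ at $(x,s)\in J\times[0,R]$;
- $\omega w_a/\beta$ on the label rectangle of $a$;
- $\nu(a,b)/F^*(\text{cell})$ on the cell $(a,b)$;
- zero elsewhere.

Let $f^*$ be the density of $F^*$. For $x$ in a column $a\subset J$ and $s\le R$, (4) gives
$$\int_s^\infty(\xi f^*)(x,z)\,dz=\frac{\kappa_aS_x(s)}{H_x(0)}-\omega\sigma w_aN_x(s)+e(x),\tag{7}$$
where
$$e(x)=\sigma\Big\{\omega w_a\big(N_x(R)+1/\beta\big)-\frac{\kappa_a}{H_x(0)}\Big\}+m\zeta_a.$$
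The last expression vanishes if $N_x(R)$ and $H_x(0)$ are evaluated at $x_J$. So $|e(x)|\le c_2q^{-5/2}$. For $x\notin J$ the integral in (7) is zero, because the column sums of $\nu$ vanish there.

By lemma 2.1 it remains to bound $\|\phi-A\xi\|_P^2$. We split according to the position of $C$.

*Case 1: $C$ lies in $Q$, East or North.*

- An uncensored observation lies in $Q$, and $\phi=A\xi$ there.
- Consider a vertical half-line at $x\in J$ starting at height $s<R+1$. The integral of $f^*$ along it is $S_x(s\wedge R)+O(\epsilon)$. So (7) gives $|\phi-A\xi|\le c_3q^{-5/2}+O(\epsilon)$.
- On other vertical half-lines $A\xi=0$. Also $\phi=0$, except in the auxiliary columns, where $\phi=O(1)$ and the probability is $O(\epsilon)$.
- A horizontal half-line above $R$ comes from North and carries all the mass at its height. On label and spare intervals, $\phi=A\xi$. On rows, $A\xi=0$, $\phi=O(1)$ and the probability is $O(\epsilon)$.
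- On a horizontal half-line in $Q$, or a quadrant with corner in $Q$, we have $\phi=0$. The integral of $\xi f^*$ over the region is at most $c_4\sqrt q\,|J|$ in absolute value; for quadrants use (7). It is zero unless the region starts to the left of $R-1$. In that case the integral of $f^*$ is at least $\min_Qf_0$ for a half-line, and at least the spare mass for a quadrant. So $|A\xi|\le c_5q^{-5/2}$.

This case contributes at most $c_1q^{-5}+O(\epsilon)$.

*Case 2: $C\in\Gamma_l$.* If $T_1\le R$, then $\phi$ and $A\xi$ are $O(1)$, and the probability is at most $\epsilon^2$.

Otherwise $T$ lies in a cell. An uncensored $T$ lies in a heavy cell. The half-line of a singly censored $T$ crosses a diagonal cell of its row or column, and that cell is heavy. In both situations $\phi=0$, $A\xi=O(1/\epsilon)$ and the probability is $O(\epsilon^3)$.

For a doubly censored $T$ the region is the $l$-th quadrant, all of whose cells are light. Then $A\xi=0$, $\phi=O(\epsilon^{-2})$ and the probability is $O(\epsilon^5)$. So this case contributes $O(\epsilon)$.

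*Case 3: $C\in Z\times Z$.* Here $\phi=O(1)$ and $A\xi=\xi$. Since $\int\xi^2dF^*=O(\epsilon^{-3})$, the contribution is $O(\epsilon)$. $\square$

### 4.5 Proof of lemma 3.1.

Choose $R>R_0$ with $F_0(\Delta\times[0,R])>1-\eta/4$. For each input column $a$, let $\kappa^a$ be the interval indicator of lemma 4.1 in the block of $a$. Let $\phi_1^a$ be the corresponding function (6). We discard four parts of the event $\{D_1=1\}$.

1. The part where $\tilde T_1\notin\Delta$. It has probability less than $\eta/4$.
2. The part where $\tilde T_1\in\Delta$ and $|\psi|<c_6$. Up to $O(\epsilon)$, the distribution of $\psi$ on $\{D_1=1,\tilde T_1\in\Delta\}$ does not depend on $q$ and has no atom at zero. So some $c_6>0$ makes this probability less than $\eta/4+O(\epsilon)$.
3. The part where $\tilde T_1$ is in an exceptional column of lemma 4.1. It has probability at most $c_7/\log q+O(\epsilon)$.
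4. The part where $\tilde T_1\in\Delta$ and $|\Lambda\kappa^a-\phi_1^a|>1$ for some $a$. There are at most $Rq^4$ input columns, so by lemma 4.3 this has probability at most $c_1R/q+O(\epsilon)$.

Take $q$ large and then $\epsilon$ small, so that the total is less than $\eta$. On the rest of $\{D_1=1\}$, the column $a$ containing $\tilde T_1$ satisfies
$$|\Lambda\kappa^a(Y)|\ge\frac{\beta\sigma c_6}{40}\log q-\frac1\beta-1.\tag{8}$$

Apply lemma 2.2 to the finitely many $\kappa^a$. For all pairs in a total variation ball around $(F^*,G^*)$, inequality (8) holds with $-2$ in place of $-1$, outside a part of $\{D_1=1\}$ of probability less than $\eta$.

Now $\kappa^a=1\{t<T_1\le t'\}$, where $t$ and $t'$ are multiples of $1/m$ within $m^{-3/4}$ of $\tilde T_1$. By (2), $|\Lambda\kappa^a|\le2M_m+1$. Since $\log q=\frac14\log m$, the inequality of lemma 3.1 holds for all pairs of $\mathcal D^2$ in the ball, with $c$ independent of $q$.

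It remains to find a pair of $\mathcal D^2$ in the ball which equals $(f_0,g_0)$ on $[0,R_0]^2$. Let $0\le\chi\le1$ be smooth, equal to one on that square and zero outside $Q$. Take $\tilde f\in\mathcal D$ close to $f^*$ in $L^1$. Then $\chi f_0+c'(1-\chi)\tilde f$, with $c'$ the normalizing constant, lies in $\mathcal D$ and is close to $f^*$. The censoring density is treated in the same way. $\square$

### 4.6 Three dimensions.

The notation of this subsection is independent of that of sections 4.2–4.5. Let $T$ have a density on $(0,1)^3$. Fix $0<\delta\le1/5000$, put $w=(1-\delta)/3$, and let
$$\Pr(C=(1,1,1))=\delta,\qquad\Pr(C=e_j)=w,\quad j=1,2,3,\tag{9}$$
where $e_j$ is the $j$-th unit vector. Then $H=\delta$ on $[0,1)^3$. A censored observation reveals exactly one coordinate $T_j=u$, and we denote it by $(j,u)$. The information operator is
$$A^\top A\xi=\delta\xi+w\sum_jE(\xi\mid T_j).\tag{10}$$

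A *circuit* is a sequence of finite probability spaces $(X_\ell,\mu_\ell)$, $0\le\ell\le L$, with maps $U_\ell:L^2(\mu_{\ell-1})\to L^2(\mu_\ell)$. Each layer $\ell\ge1$ is of one of two kinds.

- *Adding.* The elements of $X_\ell$ are triples $x=(z,z',\varsigma)$ with $z\ne z'$ in $X_{\ell-1}$. Under $\mu_\ell$, $\varsigma$ is a fair sign independent of $(z,z')$, and the laws of $z$ and $z'$ average to $\mu_{\ell-1}$. We put $U_\ell p(x)=p(z)+\varsigma p(z')$, so that $U_\ell^\top U_\ell=2$.
- *Halving.* The space $(X_\ell,\mu_\ell)$ is a copy of the preceding one, and $U_\ell p=p/2$.

**Lemma 4.4** *For each $r$ there is a circuit of $r$ adding layers, with open intervals $I_v\subset(0,1)$ for $v\in X_0$, such that the following holds. Put $\chi_t(v)=1\{t\in I_v\}$. For each $x$ in a set of $\mu_r$-measure at least $3/16$,*
$$(U_r\cdots U_1\chi_t)(x)\ge\tfrac12(3/2)^r$$
*for all $t$ in some nonempty open subinterval of $(0,1)$.*

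**Proof.** See section 6.4.

Let $F^{(j)}$ be the $j$-th marginal of $F$. For $k\ge2$ put
$$B_{jk}=\Big\{u:\sup_{t\in[0,1/k]^3}|\tilde I(t)(j,u)|>k\Big\}.$$

**Lemma 4.5** *For each $k\ge2$, the densities in a dense open set, for the $L^1$ metric, satisfy*
$$F^{(j)}(J\cap B_{jk})>\tfrac3{32}F^{(j)}(J)-1/k$$
*for $j=1,2,3$ and all dyadic intervals $J\subset(0,1]$ of length at least $2^{-k}$.*

**Proof.** Let $F_0$ have a density which is constant on the cubes of a dyadic grid of width $1/N\le2^{-k}$, and which vanishes when some coordinate is at most $1/N$. Such densities are dense. Let $0<\eta<1/k$. We construct $F^*=(1-\eta)F_0+\eta F_1$ so that the inequalities hold in a neighbourhood of $F^*$.

*Labels.* Take the circuit of lemma 4.4 with $r=2s$ and append $s$ halving layers, so that $L=3s$. Let $\theta_\ell=1$ for an adding layer and $\theta_\ell=2$ for a halving layer. Define $c_0=1$ and $c_\ell/c_{\ell-1}=U_\ell^\top U_\ell$. Then
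$$c_L=1,\qquad W=\sum_{\ell\ge1}\frac1{\theta_\ell^2c_\ell}\le\frac43.$$

Each element $v$ of the circuit has two labels, $(v,+)$ and $(v,-)$. Cut $(0,1/N]$ into equal intervals, one for each label of the layers $\ell<L$. The labels of layer 0 come first, in increasing order of their *keys*, with ties broken arbitrarily. The key of $(v,+)$ is the left endpoint of $I_v$, and the key of $(v,-)$ is its right endpoint.

Cut every other grid interval into pieces labelled $(x,\pm)$, $x\in X_L$, of relative lengths $\mu_L(x)/2$. Let $\iota$ exchange the pieces with opposite labels within each grid interval, by translation.

*The distribution $F_1$.* Choose $\ell\ge1$ and $x\in X_\ell$ with probability $\mu_\ell(x)/(W\theta_\ell^2c_\ell)$. Form the triple of labels

- $(x,+),(z,-),(z',-\varsigma)$, if $x=(z,z',\varsigma)$ is in an adding layer;
- $(x,+),(x,+),(z,-)$, if $x$ is the copy of $z$ in a halving layer.

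Reverse all three signs with probability $1/2$, and permute the triple at random. Then draw $T_1,T_2,T_3$ independently with these labels. For a label of a layer $\ell<L$ use the uniform law on its interval. For layer $L$ use $F_0^{(j)}$ conditioned on the label.

The distribution $F^*$ has a density and is invariant under $\iota$, applied to all coordinates. By (10), $\Lambda$ commutes with $\iota$.

*Solving the information equation.* Fix $t\in(0,1)$, not a key. The labels of layer 0 with key below $t$ fill an interval $(0,\vartheta]$, with $\vartheta\le1/N$ rational. Put $\kappa_t=\sum_j1\{T_j\le\vartheta\}$. Only finitely many such functions occur.

Let $\chi^\ell=U_\ell\cdots U_1\chi_t$ and $\chi^0=\chi_t$. For numbers $a_0,\dots,a_L$, put $p(u)=\pm a_\ell\chi^\ell(v)$ when $u$ has label $(v,\pm)$ with $v\in X_\ell$. Let $\xi=\sum_jp(T_j)$. By (10), the equation $A^\top A\xi=\kappa_t-\kappa_t\circ\iota$ holds if, on each label $(v,\pm)$,
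$$\delta p(T_j)+wE(\xi\mid T_j)=\pm\chi^\ell(v)1\{\ell=0\}.\tag{11}$$

On the unreversed triple of $x\in X_\ell$ we have $\xi=\theta_\ell(a_\ell-a_{\ell-1})\chi^\ell(x)$. An element $v\in X_\ell$ occurs only in its own triple and in triples of layer $\ell+1$. Let $\mathcal E$ be the event that $T_j$ has label $(v,+)$. Summing over the occurrences of $v$, and using $U_{\ell+1}^\top\chi^{\ell+1}=(c_{\ell+1}/c_\ell)\chi^\ell$, we find
$$F_1(\mathcal E)=\frac{\mu_\ell(v)}{6Wc_\ell}\,d_\ell,\qquad
\int_{\mathcal E}\xi\,dF_1=\frac{\mu_\ell(v)}{6Wc_\ell}\,(2a_\ell-a_{\ell-1}-a_{\ell+1})\chi^\ell(v).$$
Here $a_{-1}=a_0$, $a_{L+1}=a_L$, $d_0=1$, $d_L=1/2$, and $d_\ell=1+1/\theta_\ell\le2$ for $0<\ell<L$.

Under $F_0$ only labels of layer $L$ occur, each with probability $\mu_L(v)/2$, and $E(\xi\mid T_j)=p(T_j)$. Under $F^*$, the construction makes $E(\xi\mid T_j)$ depend on $T_j$ only through its label. With $b=3W(1-\eta)/\eta\le4/\eta$, equation (11) therefore follows from
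$$\begin{aligned}
\delta a_0+w(a_0-a_1)&=1,\\
\delta d_\ell a_\ell+w(2a_\ell-a_{\ell-1}-a_{\ell+1})&=0\qquad(0<\ell<L),\\
\{\delta/2+(\delta+w)b\}a_L+w(a_L-a_{L-1})&=0.
\end{aligned}$$

Solve the last two lines backwards from $a_L=1$. The differences $\nabla_\ell=a_{\ell-1}-a_\ell$ are positive, and $\nabla_L$ is bounded in terms of $\eta$. With $\alpha=0.035$ we have $2\delta/w\le\alpha^2$, so that $\nabla_\ell\le\nabla_{\ell+1}+\alpha^2a_\ell$. Hence
$$\alpha a_{\ell-1}+\nabla_\ell=\alpha a_\ell+(1+\alpha)\nabla_\ell\le(1+\alpha+\alpha^2)(\alpha a_\ell+\nabla_{\ell+1}).$$
Now $(1+\alpha+\alpha^2)^3<1.12$. After rescaling to satisfy the first line, we get $a_L\ge c(\eta)\,1.12^{-s}$ with $c(\eta)>0$.

*Conclusion.* We have shown that $\Lambda(\kappa_t-\kappa_t\circ\iota)=A\xi$. If $u$ has label $(x,\pm)$ with $x\in X_L$, then (11) gives
$$|\Lambda\kappa_t(j,u)-\Lambda\kappa_t(j,\iota u)|=\frac\delta w\,a_L|\chi^L(x)|.$$
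For each $x$ in a set of $\mu_L$-measure at least $3/16$, lemma 4.4 provides a $t$ with $\chi^L(x)\ge\frac12(9/8)^s$. Since $9/8>1.12$, the display then exceeds $6k+8$ for large $s$.

So the set where $\max_t|\Lambda\kappa_t(j,\cdot)|>3k+4$ fills at least $3/32$ of each grid interval other than the first. Its intersection with $J$ has $F^{*(j)}$-measure at least $\frac3{32}(F^{*(j)}(J)-\eta)$. Finally, $|\Lambda\kappa_t|\le3+3\max_i|\tilde I(\vartheta e_i)|$ for every density. Lemma 2.2 gives the required inequalities in a neighbourhood of $F^*$. $\square$

## 5 Results.

Recall that $\tilde I(t)$ is the efficient influence curve for the original data, with $G$ known or unknown. The quantity $M_m$ is the maximum of $|\tilde I(t_1,0)|$ over the points $t_1$ of a grid of width $1/m$ within $m^{-1/2}$ of $\tilde T_1$.

**Theorem 5.1** (Two dimensions, untruncated data). *Let $1\le\gamma_m=o(\log m)$. There is a residual set $\mathcal R\subset\mathcal D^2$ of pairs of smooth positive densities with the following properties.*

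**Unboundedness.** *For each pair in $\mathcal R$ there are $m_k\to\infty$ with*
$$M_{m_k}/\gamma_{m_k}\to\infty\qquad\text{almost surely on }\{D_1=1\}.$$
*In particular, almost surely on this event, $t_1\mapsto\tilde I(t_1,0)(Y)$ is unbounded in every neighbourhood of $\tilde T_1$. The same holds with the coordinates exchanged.*

**Freedom on bounded sets.** *Every pair in $\mathcal D^2$ coincides, on any given square, with some pair in $\mathcal R$.*

**Sharpness.** *Every pair in $\mathcal D^2$ satisfies $M_m=O_P(\log m)$. So $\gamma_m=\log m$ is not possible.*

**Proof.** Let $\mathcal U_k$ be the interior of the set of pairs for which
$$P(D_1=1,\ M_m<k\gamma_m)<2^{-k}\qquad\text{for some }m\ge k.$$
By lemma 3.1, $\mathcal U_k$ contains a pair which agrees with any given pair on any given square. So it is dense in $\mathcal D^2$. It is also relatively dense in the closed set of pairs with prescribed values on a square.

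Let $\mathcal R$ be the intersection of all $\mathcal U_k$ and their mirror images. The first statement follows from the Borel–Cantelli lemma, the second from Baire's theorem in that closed set, and the third from lemma 2.3. $\square$

**Theorem 5.2** (Three dimensions, $H$ bounded away from zero). *Let $G$ be given by (9), with $0<\delta\le1/5000$. For a set of densities on $(0,1)^3$ which is residual for the $L^1$ metric, almost every censored observation $y$ satisfies*
$$\sup_{t\in[0,\tau]}|\tilde I(t)(y)|=\infty\qquad\text{for all }\tau\in(0,1)^3.$$

**Proof.** Intersect the sets of lemma 4.5 over $k$, and let $B_j=\limsup_kB_{jk}$. Then $F^{(j)}(J\cap B_j)\ge\frac3{32}F^{(j)}(J)$ for every dyadic interval $J$. By martingale convergence $1_{B_j}\ge3/32$ almost everywhere, so $F^{(j)}(B_j)=1$. $\square$

**Corollary 5.1** *Take a model from the residual set of either theorem, and $\tau>0$ with $H(\tau)>0$. There is a $\lambda<1$ such that, for every $n$,*
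$$\Pr\Big(\sup_{t\in[0,\tau]}|P_n\tilde I(t)|=\infty\Big)\ge1-\lambda^n.$$
*Hence $\{\tilde I(t):t\in[0,\tau]\}$ is neither Donsker nor Glivenko–Cantelli, and no estimator is supnorm efficient. For an estimator with bounded paths, the left side of (1) is infinite on this event.*

**Proof.** The set of $y$ with an unbounded path on $[0,\tau]$ has probability $1-\lambda>0$. Condition on $Y_i=y$ for such a $y$, and choose $t_k$ with $|\tilde I(t_k)(y)|\to\infty$. By (2), the sums $\sum_{i'\ne i}\tilde I(t_k)(Y_{i'})$ have second moments at most $n/H(\tau)$. By Fatou's lemma they are almost surely bounded along a subsequence. So the full sum is unbounded. $\square$

Some restriction on $\delta$ is needed in theorem 5.2. If $A^\top A\xi=\kappa$, then $u_j=E(\xi\mid T_j)$ satisfies
$$(\delta+w)u_j=E\Big(\kappa-w\sum_{i\ne j}u_i\,\Big|\,T_j\Big).$$
For $\delta>1/4$ we have $2w<\delta+w$. This system is then a contraction in both $L^2$ and $L^\infty$, and the influence curves are uniformly bounded. We have not determined the critical value of $\delta$.

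The corollary rules out the uniform expansion (1). It does not rule out weak convergence to the optimal Gaussian process. To see this, let $\phi_t=1\{\tilde T>t\}/H(t)$, let $(\varphi_i)$ be an orthonormal basis of the kernel of $A^\top$, and put
$$\phi_t^k=\phi_t-\sum_{i\le k}\langle\phi_t,\varphi_i\rangle\varphi_i.$$
For each $k$ this is a Donsker class on $[0,\tau]$. The covariances of its Gaussian limits decrease, as quadratic forms, to that of $\tilde I$. By the Sudakov–Fernique inequality these limits are uniformly tight, so they converge weakly.

For $k_n\to\infty$ slowly enough, $P_n\phi_t^{k_n}$ is therefore pointwise efficient and has the optimal weak limit in $\ell^\infty[0,\tau]$. This estimator is tailored to the given $P$. It shows that attaining the optimal limit and satisfying (1) are different requirements in these models.

## 6 Technical lemmas.

### 6.1 Proof of lemma 2.2.

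Let $\epsilon>0$ and put $\gamma=G([\rho,\infty)^d)$. Choose a bounded $\xi$ with $\|A\xi-\Lambda\kappa\|_P<\epsilon$. Let $\phi$ be a bounded version of $A\xi$ which vanishes when $\tilde T\notin[0,\rho)^d$. The bias
$$b_r(x)=\kappa(x)-\int\phi(\Phi(x,c))\,dG_r(c)$$
is bounded and depends only on $x\wedge\rho$. Moreover
$$\|b_r\|_{F_r}\to\|A^\top(\Lambda\kappa-\phi)\|_F<\epsilon.$$

The event $\{C\ge T\wedge\rho\}$ is observed, and on it $T\wedge\rho$ is observed. So for large $r$,
$$\phi_r=\phi+\frac{1\{C\ge T\wedge\rho\}\,b_r(T)}{G_r([T\wedge\rho,\infty))}$$
is unbiased for $\kappa$ under $(F_r,G_r)$, and $\limsup\|\phi_r-\phi\|_{P_r}\le\epsilon/\sqrt\gamma$.

Take versions of $A_r\xi$ bounded by $\|\xi\|_\infty$. Then
$$\|A_r\xi-\phi\|_{P_r}^2=E_r\big[(A_r\xi-\phi)(Y)\,(\xi(T)-\phi(Y))\big].$$
The integrand is uniformly bounded and has mean zero under $F\times G$. So this quantity tends to zero.

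Lemma 2.1 now gives $\limsup\|\Lambda_r\kappa-\phi\|_{P_r}\le\epsilon/\sqrt\gamma$. Also
$$P_r(|\phi-\Lambda\kappa|>\tfrac12)\to P(|\phi-\Lambda\kappa|>\tfrac12)\le4\epsilon^2.$$
Apply Chebyshev's inequality and let $\epsilon\to0$. $\square$

### 6.2 Proof of lemma 4.1.

Let $q=2r$ and
$$O_{jk}=\frac1{r\sin(\pi(j-k+\frac12)/r)},\qquad1\le j,k\le r.$$
With $x=j-k+\frac12$, a geometric sum gives
$$\frac1r\sum_{l=0}^{r-1}e^{2\pi\mathrm ilx/r}=\mathrm i\,e^{-\pi\mathrm ix/r}\,O_{jk}.$$
The left side is a circulant matrix with eigenvalues of modulus one. It differs from $O$ by diagonal unitary factors, so $O$ is orthogonal. The projection on $\{(z,Oz):z\in\mathbb R^r\}$ is therefore
$$\Pi_0=\frac12\begin{pmatrix}\mathrm{Id}&O^\top\\O&\mathrm{Id}\end{pmatrix}.$$

For $j\ge k$ we have $O_{jk}\ge1/(\pi(j-k+\frac12))$. We choose the indicators as follows.

- For $a=r+j$, let $\kappa^a$ be the indicator of $\{1,\dots,j\}$. Then $(\Pi_0\kappa^a)_a\ge(\log j)/(2\pi)$.
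- For $a=k\le r$, let $\kappa^a$ be the indicator of $\{r+k,\dots,2r\}$. Then $(\Pi_0\kappa^a)_a\ge\log(r-k+1)/(2\pi)$.

These bounds are at least $(\log r)/(4\pi)$, except for at most $2\sqrt r$ indices.

Adjoining $\mathbf 1$ to the subspace adds $ee^\top$ to the projection, where $\|e\|\le1$. This changes the $a$-th quantity by at most $|e_a|\sqrt q$, which exceeds $\sqrt{\log q}$ for at most $q/\log q$ indices.

Finally, take a basis containing $\mathbf 1$ and replace its other members by nearby rational vectors. The projection changes arbitrarily little. Since $1/(4\pi)>1/20$, the lemma follows for large $q$. $\square$

### 6.3 Proof of lemma 4.2.

The subspace $V$ is defined by finitely many equations with integer coefficients summing to zero. Each has the form
$$\sum_{k=1}^r(z_{a_k}-z_{a_k'})=0.$$
It holds if and only if there are new variables $x_0,\dots,x_{r-1}$, with $x_r=x_0$, such that $x_k-x_{k-1}=z_{a_k}-z_{a_k'}$ for all $k$. So $V$ is the projection of the solution set of $L$ equations of the form
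$$z_1-z_2=z_3-z_4.\tag{12}$$

Put $\Sigma_i=\lambda_1+\dots+\lambda_i$, with $\Sigma_0=0$. Change variables in (3) to
$$\bar u_a=u_a+\Sigma_{i(a)},\qquad\bar v_b=\Sigma_{j(b)}-v_b.$$
Inputs are unchanged, since they have class 0. A cell with $i(a)\ge j(b)$ now says $\bar u_a=\bar v_b$. A cell with $i(a)=l-1$ and $j(b)=l$ says $\bar v_b-\bar u_a=\lambda_l$.

Give each variable of the system (12) a row of class 0 and a column of class $L$, joined by a cell. Their common value is the value of the variable. Join each input column to the row of its variable.

For the $l$-th equation, introduce a column $a$ of class $l-1$ and a row $b$ of class $l$, with the three cells
$$(a,\text{row of }z_2),\qquad(\text{column of }z_1,b),\qquad(a,b).$$
Together they say $z_1-z_2=\lambda_l$. A second new column and row say $z_3-z_4=\lambda_l$ in the same way. The variable $\lambda_l$ occurs in no other transformed equation, so these cells express exactly (12). This proves property 2.

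For each row and each auxiliary column, add a new crossing column or row of the same class, with a single cell at the crossing. The new equation contains a new free variable, so property 2 persists. Property 1 now holds.

If $\zeta\perp V$, then the linear form $\sum_{a\in\mathcal A}\zeta_au_a$ vanishes on all solutions of (3). It is therefore a linear combination of the left sides of (3). Let $\nu(a,b)$ be the coefficients. Comparing the coefficients of $u_a$, $v_b$ and $\lambda_l$ gives property 3. $\square$

### 6.4 Proof of lemma 4.4.

We construct, by induction, numbers $B(x)$ and nonempty open intervals $J_x\subset(0,1)$ for $x\in X_r$, such that
$$(U_r\cdots U_1\chi_t)(x)=B(x)\qquad\text{for }t\in J_x.$$
For $r=0$ take one point, with $I=J=(0,1)$ and $B=1$.

Given the circuit for $r$, take a main copy with weight $1/2$. For each $z$ in its last layer take a secondary copy with weight $\mu_r(z)/2$. Transport the intervals of that copy by the increasing affine map of $(0,1)$ onto the left half of $J_z$. The weighted disjoint union of all copies is again a circuit of $r$ adding layers.

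The new layer consists of all $x=(z,z',\varsigma)$, where $z$ is in the last layer of the main copy and $z'$ is in the last layer of the copy attached to $z$. Give $x$ mass $\mu_r(z)\mu_r(z')/2$, where $\mu_r$ is the measure before weighting. This is an adding layer.

If $\varsigma=+1$, let $J_x$ be the transported $J_{z'}$, and let $B(x)=B(z)+B(z')$. If $\varsigma=-1$, let $J_x$ be the open right half of $J_z$. The inputs of the secondary copy vanish there, so $B(x)=B(z)$.

Write $B_r$ for $B$ under $\mu_r$. Then
$$EB_{r+1}=\tfrac32EB_r,\qquad EB_{r+1}^2=\tfrac32EB_r^2+(EB_r)^2.$$
By induction $EB_r=(3/2)^r$ and $EB_r^2\le\frac43(EB_r)^2$. The Paley–Zygmund inequality gives $\mu_r(B_r\ge\frac12EB_r)\ge3/16$. $\square$

## 7 Bibliographic remarks.

The question comes from van der Laan (1996). In the preprint version, supnorm efficiency is defined in section 3, the growing rectangle is proposed in section 2.1, and the Donsker problem is raised in section 4.3.2. His efficiency theorems concern truncated bivariate data and are not contradicted by ours. Theorems 5.1 and 5.2 show that a general Donsker theorem in his setting cannot extend to untruncated data or to three dimensions.

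Weak convergence in supnorm is known for the explicit estimators of Dabrowska (1988, 1989) and of Prentice and Cai (1992); see Gill, van der Laan and Wellner (1995). These estimators are in general inefficient. Later proposals include the locally efficient estimator of Quale, van der Laan and Robins (2006) and the self-consistent estimator of Prentice (2014). Ertefaie, Li and van der Laan (2026) obtain weak convergence for a modified self-consistency estimator under variation conditions, and note that it need not be efficient. Kosorok (2008, chapter 18) treats the Donsker property of the efficient influence curves as a condition additional to efficiency. We know of no earlier right censoring example in which it fails on a rectangle where $H$ is bounded away from zero.

The description of influence curves through unbiased functions follows Robins, Rotnitzky and Zhao (1994). The scheme (9) is a case of nonmonotone missing data. For such data Berrett (2024) characterizes the bound for a single functional by a penalized additive approximation, and attains it under smoothness conditions. Bickel, Ritov and Wellner (1991) treat two known marginals. Those results concern one functional at a time, whereas ours concern the dependence on $t$.

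Several tools are classical. Lemma 2.1 is the hypercircle identity of Prager and Synge (1947). Lemma 2.3 is the argument of Rademacher (1922) and Menchoff (1923). The Hilbert-type matrix in lemma 4.1 is the usual device for showing that their logarithm is needed. The nested intervals in lemma 4.4 are modelled on divergent rearrangements of the Haar system; see Kashin and Saakyan (1989) for both. The function $\sigma\psi$ is an uncentered Kaplan–Meier influence curve on one line. Lemma 4.2 is in the spirit of Kyng and Zhang (2017), who reduce general linear systems to slight extensions of graph Laplacians. What we add is the realization of these objects inside the censoring model.
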